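\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\pcap}{\mathrm P}
\newcommand{\pinfo}{\mathrm P_1}
\newcommand{\bpc}{\mathrm{BPC}}
\newcommand{\bec}{\mathrm{BEC}}
\newcommand{\bsc}{\mathrm{BSC}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Tr}{Tr}

\title{An elementary proof of non-additivity\\ in classical-quantum wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikku, Berta and Renes studied finite-dimensional wiretap channels in which just one of
the three parties is quantum. They found that the private capacity equals the private
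information if this party is the sender, and can exceed it if it is either receiver.
Their two counterexamples rest on numerical evaluations. Here we prove the result by an
argument that can be checked by hand. For each receiver we give a family of binary-input
channels whose private information is zero for one use and positive for two. A single
two-sided estimate on the entropy of a qubit settles one use in both cases. For two uses,
plain parity and repetition codes suffice, with no added noise and no optimization. We also
include the short known argument for a quantum sender.
\end{abstract}

\section{Introduction}

The capacity of a classical wiretap channel is given by an optimization over a single
channel use \cite{wyner,ck}. For quantum channels the corresponding formula can fail
\cite{srs}, and it is natural to look for the simplest setting, and the simplest reason,
for this failure.

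A wiretap channel $\cW_{BC|A}$ connects a sender Alice to two receivers. Alice wants Bob,
who holds $B$, to decode her message, while Charlie, who holds $C$, learns nothing about it.
The best asymptotic rate for this task is the private capacity $\pcap(\cW)$. The coding
theorem of Devetak \cite{devetak} and Cai, Winter and Yeung \cite{cwy} states that
\begin{equation}\label{eq:cap}
\pcap(\cW)=\lim_{n\to\infty}\frac1n\pinfo(\cW^{\otimes n}),
\qquad
\pinfo(\cW):=\sup_{\{p(v),\,\rho_A^v\}}\big[I(V:B)-I(V:C)\big].
\end{equation}
The supremum defining the private information $\pinfo$ runs over finite ensembles of input
states with classical label $V$. Product ensembles show that $\pinfo$ is superadditive,
so that $\pcap(\cW)\ge\frac1n\pinfo(\cW^{\otimes n})$ for every $n$.

Tikku, Berta and Renes \cite{tbr} considered finite-dimensional channels with one quantum
and two classical parties. Their main result has three parts: $\pcap=\pinfo$ whenever the
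quantum party is Alice, $\pcap>\pinfo$ for some channel in which it is Bob, and
$\pcap>\pinfo$ for some channel in which it is Charlie. In both examples, the proof that
$\pinfo=0$ ends with a numerical check of the sign of a second derivative. The positive
rates are numerical too. They come from a noisy parity code for quantum Bob, and from the
noisy repetition codes of Smith, Renes and Smolin \cite{srs} for quantum Charlie. Hayashi and
Salek \cite{hs} recently made the latter example rigorous at the parameter $p=621/5000$,
combining an analytic convexity argument with certified rational bounds on the entropies of
a two-use encoder.

In this paper we prove all three parts without numerical evaluations or certificates. We keep
the binary pure state channel and the convexity criterion used in \cite{tbr,hs}. The
simplification comes from choosing the classical receiver to fit the quantum one. We split
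the second derivative of the pure state channel's output entropy into that of an erasure
channel and a positive power series. Bounding this series from above and below produces one
classical channel that is less noisy than the pure state channel, and one that is more noisy.
We give the first to Charlie in one example, and the second to Bob in the other. In each case
$\pinfo=0$ by construction, and a few lines show that two uses yield a positive rate. Besides
\eqref{eq:cap}, we need only the chain rule and the data processing inequality.

Section~\ref{sec:setting} sets up notation and Section~\ref{sec:single} contains the
single-use estimate. Sections~\ref{sec:alice}, \ref{sec:bob} and~\ref{sec:charlie} treat
quantum Alice, Bob and Charlie in turn.

\section{Setting}\label{sec:setting}

\subsection{Systems and entropies}

All systems are finite-dimensional. We write $A,B,C$ for quantum systems and $V,X,Y,Z$ for
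classical ones. The entropy $H$ and the mutual information $I$ are measured in nats. Bits
take the values $\pm1$, so the distribution of a bit is determined by its mean. Let
\[
h(t):=-\tfrac{1+t}{2}\ln\tfrac{1+t}{2}-\tfrac{1-t}{2}\ln\tfrac{1-t}{2}.
\]
This is the entropy of a bit with mean $t$, and of a qubit whose Bloch vector has length
$|t|$. We have
\begin{equation}\label{eq:h}
h'(t)=-\artanh t,\qquad h''(t)=-\frac1{1-t^2},\qquad h(t)\le\ln2-\frac{t^2}{2},
\end{equation}
where the inequality follows from $h(0)=\ln 2$, $h'(0)=0$ and $h''\le-1$.

\subsection{Wiretap channels}

We use the terminology of \cite{tbr}.

\begin{definition}
A qcc wiretap channel $\cW_{YZ|A}$ measures a POVM $\{\Lambda^{y,z}\}$ on $A$, and gives $y$
to Bob and $z$ to Charlie. For two channels $\cN$ and $\cM$ with the same classical input,
$\cN/\cM$ is the wiretap channel $x\mapsto\cN(x)\otimes\cM(x)$, where the first factor goes
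to Bob and the second to Charlie. It is a cqc channel if $\cM$ has classical output, and a
ccq channel if $\cN$ has classical output.
\end{definition}

The channel $\bsc(p)$ flips a bit with probability $p$, and $\bec(p)$ replaces it by an
erasure symbol with probability $p$. Our examples have just one quantum ingredient.

\begin{definition}
For $0<a<1$, the binary pure state channel $\bpc(a)$ maps $x=\pm1$ to
\[
|\psi_x\rangle=\sqrt{\tfrac{1+a}{2}}\,|0\rangle+x\sqrt{\tfrac{1-a}{2}}\,|1\rangle .
\]
\end{definition}

Throughout, $b:=\sqrt{1-a^2}$. The two outputs have overlap $a$ and Bloch vectors
$(\pm b,0,a)$. An input with mean $s$ therefore gives the output entropy
$h\big(\sqrt{a^2+b^2s^2}\big)$.

\section{Private information of a single use}\label{sec:single}

For a binary-input channel $\cN$, let $H_\cN(s)$ be the output entropy when the input has
mean $s$, and call $J_\cN:=-H_\cN''$ the \emph{curvature} of $\cN$. By \eqref{eq:h},
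\begin{equation}\label{eq:classical}
J_{\bec(1-\eta)}(s)=\frac{\eta}{1-s^2},\qquad J_{\bsc(1/4)}(s)=\frac1{4-s^2},
\end{equation}
because the output entropies are $\eta h(s)+\text{const}$ and $h(s/2)$. The following
criterion goes back to van Dijk \cite{vandijk} in the classical case.

\begin{lemma}[Convexity criterion]\label{lem:convex}
If $\cN$ and $\cM$ have binary input and $J_\cN\le J_\cM$ on $(-1,1)$, then
$\pinfo(\cN/\cM)=0$.
\end{lemma}

\begin{proof}
The function $\Delta=H_\cN-H_\cM$ is continuous on $[-1,1]$ with $\Delta''\ge0$ in the
interior, so it is convex. If $s_v$ is the mean of the input given $V=v$, then Jensen's
inequality gives
\[
I(V:B)-I(V:C)=\Delta(\mathbb E\,s_V)-\mathbb E\,\Delta(s_V)\le0 .
\]
A constant $V$ attains zero.
\end{proof}

The next lemma is the estimate behind both examples.

\begin{lemma}[Curvature of the pure state channel]\label{lem:curv}
For $0<a<1$ and $|s|<1$,
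\begin{equation}\label{eq:sandwich}
\frac{b^2}{1-s^2}+\frac{a^2b^2}{3-s^2}\;\le\;J_{\bpc(a)}(s)\;\le\;\frac{\eta_a}{1-s^2},
\qquad\text{where}\quad \eta_a:=\frac{b^2}{a}\artanh a .
\end{equation}
\end{lemma}

\begin{proof}
Write $J=J_{\bpc(a)}$ and $g=\sqrt{a^2+b^2s^2}\in[a,1)$. Then
\[
g'=\frac{b^2s}{g},\qquad g''=\frac{a^2b^2}{g^3},\qquad
1-g^2=b^2(1-s^2),\qquad s^2=g^2-a^2(1-s^2).
\]
Differentiating $-h(g)$ twice, we find
\begin{equation}\label{eq:split}
J(s)=\frac{b^2s^2}{g^2(1-s^2)}+\frac{a^2b^2}{g^3}\artanh g
=\frac{b^2}{1-s^2}+a^2b^2R(g),
\end{equation}
where
\[
R(g):=\frac{\artanh g-g}{g^3}=\sum_{k\ge0}\frac{g^{2k}}{2k+3}.
\]
Since $g^2\ge s^2$ and $2k+3\le3^{k+1}$, we have
$R(g)\ge\sum_{k\ge0}s^{2k}/3^{k+1}=1/(3-s^2)$. This is the lower bound.

For the upper bound, \eqref{eq:split} gives $(1-s^2)J(s)=b^2+a^2(1-g^2)R(g)$. The function
\[
(1-g^2)R(g)=\frac13-\sum_{k\ge1}\Big(\frac1{2k+1}-\frac1{2k+3}\Big)g^{2k}
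\]
decreases in $g$, and $g$ is smallest at $s=0$. Hence $(1-s^2)J(s)\le J(0)=\eta_a$.
\end{proof}

\section{Quantum sender}\label{sec:alice}

We begin with the additive case. The argument of \cite{tbr}, which adapts that of Csisz\'ar
and K\"orner \cite{ck}, is already short. We give it for completeness and claim no novelty
for it.

\begin{theorem}\label{thm:alice}
Any two qcc wiretap channels satisfy
$\pinfo(\cW_1\otimes\cW_2)=\pinfo(\cW_1)+\pinfo(\cW_2)$.
\end{theorem}

\begin{proof}
By superadditivity, only ``$\le$'' needs proof. Fix an ensemble
$\{p(v),\rho^v_{A_1A_2}\}$. Adding and subtracting $I(V:Y_1Z_2)$ and using the chain rule,
we obtain
\begin{align*}
I(V:Y_1Y_2)-I(V:Z_1Z_2)
&=\big[I(V:Y_2|Y_1)-I(V:Z_2|Y_1)\big]\\
&\quad+\big[I(V:Y_1|Z_2)-I(V:Z_1|Z_2)\big].
\end{align*}
Let $\{\Lambda^{y,z}\}$ be the POVM of $\cW_1$. For each $y$ with $\Pr[Y_1=y]>0$, the
operators
\[
\frac{p(v)}{\Pr[Y_1=y]}\sum_z\Tr_{A_1}\!\big[(\Lambda^{y,z}\otimes\mathbf 1)\rho^v_{A_1A_2}\big]
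\]
are positive and their traces sum to one over $v$. They thus form an ensemble on $A_2$, and
sending it through $\cW_2$ produces the distribution of $(V,Y_2,Z_2)$ given $Y_1=y$.
Averaging over $y$ shows that the first bracket is at most $\pinfo(\cW_2)$. Conditioning on
$Z_2$ in the same way bounds the second bracket by $\pinfo(\cW_1)$.
\end{proof}

Tensor products of qcc channels are again qcc, so induction and \eqref{eq:cap} give the
capacity.

\begin{corollary}
Every qcc wiretap channel satisfies $\pcap(\cW)=\pinfo(\cW)$.
\end{corollary}

\section{Quantum legitimate receiver}\label{sec:bob}

We now give the pure states to Bob and use the upper bound of Lemma~\ref{lem:curv}.

\begin{theorem}\label{thm:bob}
There is a binary-input cqc wiretap channel $\cW$ with
$\pinfo(\cW)=0<\pinfo(\cW^{\otimes2})$. In particular, $\pcap(\cW)>\pinfo(\cW)$.
\end{theorem}

We take $\cW=\bpc(a)/\bec(1-\eta_a)$ for any $a\in(0,1)$ with $\eta_a<b/2$. All $a$
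sufficiently close to $1$ qualify, since
\[
\frac{\eta_a}{b}=\frac ba\ln\frac{1+a}{b}\longrightarrow0\qquad\text{as }a\to1 .
\]
For instance, $a=\frac{99}{101}$ gives $b=\frac{20}{101}$ and
$\eta_a/b=\frac{20}{99}\ln10<\frac12$.

\begin{proof}
By \eqref{eq:classical} and \eqref{eq:sandwich}, Bob's curvature is at most Charlie's. Thus
$\pinfo(\cW)=0$ by Lemma~\ref{lem:convex}.

For two uses, let $X_1,X_2$ be independent uniform bits and let $V=X_1X_2$ be their parity.
Each $X_i$ alone is independent of $V$. Charlie therefore learns $V$ if neither bit is
erased, and learns nothing about it otherwise. Hence $I(V:Z_1Z_2)=\eta_a^2\ln2$.

Let Bob test whether his two qubits are in the singlet state
$(|01\rangle-|10\rangle)/\sqrt2$. On inputs $x_1,x_2$, the test succeeds with probability
$\frac12\big(1-|\langle\psi_{x_1}|\psi_{x_2}\rangle|^2\big)$, which is $0$ if $V=1$ and
$b^2/2$ if $V=-1$. Success thus has probability $b^2/4$ and determines $V$, so the entropy of
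$V$ given the test result is at most $(1-b^2/4)\ln2$. By data processing,
$I(V:B_1B_2)\ge\frac{b^2}4\ln2$. Altogether,
\[
\pinfo(\cW^{\otimes2})\ge\Big(\frac{b^2}{4}-\eta_a^2\Big)\ln2>0 .\qedhere
\]
\end{proof}

The pairing of pure states with erasures, and the parity code, are taken from \cite{tbr}.
There the erasure probability is tied to the overlap as $(1-a)^2$, and the violation is found
in a narrow window near $a=0.543$. Untying the two parameters lets us take nearly parallel
states. Bob then gains at least order $b^2$ and Charlie only order $b^4\ln^2(1/b)$, so crude
estimates suffice. Bob's measurement is the swap test \cite{bcww}. A joint measurement with
an outcome that rules out one value of $V$ also drives the superactivation example of Zhu and
Wang \cite{zw}.

\section{Quantum adversarial receiver}\label{sec:charlie}

Last, we give the pure states to Charlie and use the lower bound of Lemma~\ref{lem:curv}.

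\begin{theorem}\label{thm:charlie}
There is a binary-input ccq wiretap channel $\cW$ with
$\pinfo(\cW)=0<\pinfo(\cW^{\otimes2})$. In particular, $\pcap(\cW)>\pinfo(\cW)$.
\end{theorem}

Let $\cK_a$ be the classical channel that transmits its input perfectly with probability
$b^2$, sends it through $\bsc(1/4)$ with probability $a^2$, and tells the receiver which of
the two happened. We take $\cW=\cK_a/\bpc(a)$ for any $0<a\le\frac12$.

\begin{proof}
The output entropy of $\cK_a$ is $b^2h(s)+a^2h(s/2)$ plus a constant. Since $b^2\ge\frac34$,
we have $b^2(4-s^2)\ge3-s^2$, and so \eqref{eq:sandwich} gives
\[
J_{\cK_a}(s)=\frac{b^2}{1-s^2}+\frac{a^2}{4-s^2}
\le\frac{b^2}{1-s^2}+\frac{a^2b^2}{3-s^2}\le J_{\bpc(a)}(s).
\]
Thus $\pinfo(\cW)=0$ by Lemma~\ref{lem:convex}.

Now let Alice send the same uniform bit $V$ in each of $n$ uses. Charlie receives one of two
equally likely pure states with overlap $a^n$. Their average has nonzero eigenvalues
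$(1\pm a^n)/2$, so by \eqref{eq:h},
\[
I(V:C^n)=h(a^n)\le\ln2-\tfrac12a^{2n}.
\]
Bob knows $V$ unless all $n$ uses are noisy, which happens with probability $a^{2n}$. Hence
$I(V:Y^n)=\ln2-a^{2n}e_n$, where $e_n$ is the conditional entropy of a uniform bit given $n$
independent observations of it through $\bsc(1/4)$. Therefore
\begin{equation}\label{eq:rep}
\pinfo(\cW^{\otimes n})\ge a^{2n}\big(\tfrac12-e_n\big).
\end{equation}
Two observations disagree with probability $\frac38$, and then the bit remains uniform. They
agree with probability $\frac58$, and then they are correct with probability $\frac9{10}$.
Using \eqref{eq:h} again,
\[
e_2=\tfrac38\ln2+\tfrac58\,h\big(\tfrac45\big)\le\ln2-\tfrac58\cdot\tfrac8{25}=\ln2-\tfrac15 .
\]
We conclude that $\pinfo(\cW^{\otimes2})\ge a^4\big(\tfrac7{10}-\ln2\big)>0$.
\end{proof}

The inequality $\ln2<\frac7{10}$ is needed only to show that two uses are enough. Majority
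voting and Fano's inequality give $e_n\to0$, so \eqref{eq:rep} yields $\pcap(\cW)>0$ without
any arithmetic.

Repetition codes were applied to this problem in \cite{srs,tbr,hs}, where Bob has a binary
symmetric channel and Alice adds noise. The added noise makes Charlie's conditional states
mixed, which is what makes his entropies laborious to evaluate. With $\cK_a$ no such noise is
needed, and his states stay pure. Replacing the noisy branch of $\cK_a$ by an erasure gives
$\bec(a^2)$; a comparison of that channel with $\bpc(a)$ appears in
\cite[Section~S5.3]{qkd}.

\section{Discussion}

Theorems~\ref{thm:alice}--\ref{thm:charlie} give the main result of \cite{tbr} in full. Both
counterexamples have a binary input, a single qubit as quantum output, and a violation at two
uses. They differ from the channels of \cite{tbr,hs}, and in Theorem~\ref{thm:charlie} Bob has
four output symbols rather than two. We do not rederive the rates reported for those
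particular channels.

The decomposition \eqref{eq:split} explains both violations. For one use, the pure state
channel is worth the erasure channel $\bec(a^2)$ plus a positive remainder. For nearly
parallel states the total is worth at most a transmission probability of order
$b^2\ln(1/b)$. An erasure receiver must succeed twice to learn a parity, whereas the singlet
test reveals it with probability of order $b^2$. Under repetition the advantage is reversed.
The quantum receiver's uncertainty stays at least $a^{2n}/2$, of the same order as for the
erasure part alone. A classical receiver who is given part of the remainder as a noisy look at
the input accumulates these looks and overtakes him.

\begin{thebibliography}{99}

\bibitem{wyner}
A.~D. Wyner, ``The wire-tap channel'', Bell Syst. Tech. J. \textbf{54}, 1355 (1975).

\bibitem{ck}
I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages'',
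IEEE Trans. Inf. Theory \textbf{24}, 339 (1978).

\bibitem{srs}
G.~Smith, J.~M. Renes, and J.~A. Smolin, ``Structured codes improve the Bennett-Brassard-84
quantum key rate'', Phys. Rev. Lett. \textbf{100}, 170502 (2008).

\bibitem{devetak}
I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel'',
IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).

\bibitem{cwy}
N.~Cai, A.~Winter, and R.~W. Yeung, ``Quantum privacy and quantum wiretap channels'',
Probl. Inf. Transm. \textbf{40}, 318 (2004).

\bibitem{tbr}
A.~Tikku, M.~Berta, and J.~M. Renes, ``Non-additivity in classical-quantum wiretap
channels'', arXiv:2002.06580 (2020).

\bibitem{hs}
M.~Hayashi and F.~Salek, ``From symmetry to secrecy: covariant classical--quantum wiretap
channels'', arXiv:2610.03580 (2026).

\bibitem{vandijk}
M.~van Dijk, ``On a special class of broadcast channels with confidential messages'',
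IEEE Trans. Inf. Theory \textbf{43}, 712 (1997).

\bibitem{bcww}
H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de Wolf, ``Quantum fingerprinting'',
Phys. Rev. Lett. \textbf{87}, 167902 (2001).

\bibitem{zw}
C.~Zhu and X.~Wang, ``Private communication via zero-private-capacity quantum channels'',
arXiv:2609.10520 (2026).

\bibitem{qkd}
``Tight error tolerance thresholds for quantum key distribution'', arXiv:2612.15380 (2026).

\end{thebibliography}

\end{document}
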